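# Disjointness preserving operators and the split variational inclusion problem in $L^p$ spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask for which bounded linear operators $A$ a split variational inclusion problem with accretive operators can be solved by evaluating the two resolvents. Call $A$ *tractable* if any prescribed residual can be reached, on all problems with a solution in the unit ball, with a number of approximate evaluations that does not depend on the accretive operators. Between Hilbert spaces every $A$ is tractable. We prove that, for $1<p,r<\infty$, $p\ne2$ and $\mu$ nonatomic, a nonzero operator $A:L^p(\mu)\to L^r(\nu)$ is tractable if and only if $r=p$ and $A$ preserves disjointness. Exact evaluations do not enlarge this class. On $\ell_p$, $2<p<\infty$, the tractable operators are exactly the compact perturbations of disjointness preserving operators. For disjointness preserving $A$ we give an inertial method that converges weakly when the inertial terms are summable. Along the way we determine the linear operators from nonatomic $L^p$, $p\neq 2$, into $L^r$ that preserve $\Delta$-convergence.

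*Keywords:* Split variational inclusion problem, accretive operator, disjointness preserving operator, $\Delta$-convergence, inertial method, oracle complexity.

*2010 MSC:* 47H06, 47H09, 47J25, 46B42, 46E30, 65Y20.

## 1. Introduction

Let $X$ be a smooth real Banach space with normalized duality mapping $J$. An operator $T:X\to2^X$ is accretive if $\langle u-v,J(x-y)\rangle\ge0$ whenever $u\in Tx$ and $v\in Ty$. It is $m$-accretive if, in addition, $I+\lambda T$ is onto for all $\lambda>0$. Its resolvent $J^T_\lambda=(I+\lambda T)^{-1}$ is then nonexpansive. A mapping $S$ is $\alpha$-inverse strongly accretive if $\langle Sx-Sy,J(x-y)\rangle\ge\alpha\|Sx-Sy\|^2$ for all $x,y$. The zeros of $T+S$ are the fixed points of $J_\lambda^T(I-\lambda S)$, and this mapping is nonexpansive for small $\lambda$ when $X$ is 2-uniformly smooth [9].

### 1.1. Split variational inclusion problem

Let $A:X_1\to X_2$ be a bounded linear operator, and let $T_i,S_i$ be operators as above on $X_i$. The split variational inclusion problem is to find $q\in X_1$ such that
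$$0\in(T_1+S_1)q,\qquad 0\in(T_2+S_2)Aq.\tag{1.1}$$
Fix $\lambda>0$ for which $Q=J_\lambda^{T_1}(I-\lambda S_1)$ and $P=J_\lambda^{T_2}(I-\lambda S_2)$ are nonexpansive. The solution set and the residual are
$$\Gamma=\{q:\ Qq=q,\ PAq=Aq\},\qquad R(x)=\|x-Qx\|+\|Ax-PAx\|.$$
In Hilbert spaces, Moudafi [10] solved (1.1) by adapting the step $I+\gamma A^*(P-I)A$ of Byrne [2]. This step works for every $A$.

There are also convergence theorems in Banach spaces for maximal monotone operators with values in the dual, and for relatively nonexpansive and demimetric mappings; see Takahashi [18] and Nakajo [11]. In those settings one evaluation produces a half-space containing the solutions. The inequality $\|Px-Py\|\le\|x-y\|$ does not in general produce one, so these theorems do not cover (1.1).

### 1.2. The inertial method in Banach spaces

Following Tang et al. [19], several authors have replaced $A^*$ by $J_1^{-1}A^*J_2$. Oyewole, Izuchukwu, Okeke and Mewomo [15] combined this step with inertia:
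$$\begin{cases}u_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=u_n+\gamma J_1^{-1}A^*J_2(P-I)Au_n,\\ x_{n+1}=\alpha_ny_n+(1-\alpha_n)Qy_n.\end{cases}\tag{1.2}$$
For constant $\lambda$, their result reads as follows.

**Theorem 1.1** ([15]). *Let $X_1$ be uniformly convex and 2-uniformly smooth with Opial's property, and let $X_2$ have a Fréchet differentiable norm. Suppose that the smoothness constant $k$ of $X_1$ satisfies $2k^2<1$, and that $0<\gamma<(1-2k^2)/\|A\|^2$. If $\Gamma\neq\emptyset$, $\sup_n\theta_n<1$, $\sum\theta_n\|x_n-x_{n-1}\|^2<\infty$, $\liminf\alpha_n(1-\alpha_n)>0$ and $\lambda$ is small enough, then (1.2) converges weakly to a point of $\Gamma$.*

Here $k$ is defined by $\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+2k^2\|y\|^2$. Taking $x=0$ gives $2k^2\ge1$, so no nonzero space satisfies the hypothesis. Chidume [3] objected to the same restriction in [19]. The restriction cannot simply be dropped: Section 4.2 gives an example in which (1.2) diverges for every $\gamma>0$.

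### 1.3. The role of the linear operator

The hypotheses of Theorem 1.1 restrict the spaces and leave $A$ arbitrary. We fix the spaces instead and ask: *for which $A$ can (1.1) be solved with a guaranteed rate, by any method that evaluates $Q$ and $P$?* We call such operators tractable (Definition 2.5). For a single nonexpansive mapping, a guaranteed rate is available in every Banach space [4], so any obstruction comes from coupling the two mappings.

An operator $A$ *preserves disjointness* if $fg=0$ implies $(Af)(Ag)=0$. Our answers are the following.

* Let $1<p,r<\infty$, $p\ne2$, and let $\mu$ be nonatomic. A nonzero $A:L^p(\mu)\to L^r(\nu)$ is tractable if and only if $r=p$ and $A$ preserves disjointness (Theorem 3.6). In that case $O(N)$ exact evaluations give residual $O(N^{-1/\max\{p,2\}})$. Otherwise there is a positive residual that no fixed number of evaluations can guarantee.
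* Let $2<p<\infty$, so that $\ell_p$ is among the spaces for which Theorem 1.1 was intended. An operator on $\ell_p$ is tractable if and only if it is a disjointness preserving operator plus a compact operator (Theorem 3.8).

For disjointness preserving $A$, the method is (1.2) with $J_1^{-1}A^*J_2$ replaced by a *linear* operator $A^\sharp$ (Theorem 3.2).

We know of no earlier classification of this kind, but several ingredients are borrowed. The existence of $A^\sharp$ is a form of the classical structure of disjointness preserving operators [7, 6]. The lower bounds follow the resisting oracle principle of Nemirovski and Yudin [12]. The two-valued oscillations in Theorem 3.6 are those of Opial [14]. Lemma 3.7 is closest to the stability theorems of Oikhberg and Tradacete [13], whose idea of random splitting we use.

## 2. Preliminaries

All spaces are real, all measures are $\sigma$-finite, and all exponents lie in $(1,\infty)$. We write $p'=p/(p-1)$ and $\bar p=\max\{p,2\}$. Let $j_p(t)=|t|^{p-1}\operatorname{sgn}t$. Applied pointwise, $j_p$ is a homeomorphism of $L^p$ onto $L^{p'}$, with $\langle f,j_pf\rangle=\|f\|^p$ and $\|j_pf\|=\|f\|^{p-1}$. For $p\ge2$ it is Lipschitz on bounded sets. We write $j$ when the exponent is that of the space in question.

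A bounded sequence $\{w_n\}\subset L^p$ is *$\Delta$-null* if $jw_n\rightharpoonup0$. This is $\Delta$-convergence to $0$ in the sense of Lim [8]; see [17]. A bounded linear operator is *$\Delta$-continuous* if it maps $\Delta$-null sequences to $\Delta$-null sequences.

The first lemma follows from the bound $c\,\varepsilon^{\bar p}$ for the modulus of convexity of $L^p$.

**Lemma 2.1** ([5]). *For $B>0$ and $0<\tau\le\frac12$ there is $c=c(p,B,\tau)>0$ such that*
$$\|(1-t)a+tb\|^p\le\|a\|^p-c\|a-b\|^{\bar p}$$
*whenever $a,b\in L^p$, $\|b\|\le\|a\|\le B$ and $\tau\le t\le1-\tau$.*

**Lemma 2.2** ([1]). *If $U$ is nonexpansive on a uniformly convex space, $x_n\rightharpoonup x$ and $x_n-Ux_n\to0$, then $Ux=x$.*

**Lemma 2.3** ([16]). *Let $U_n$ be nonexpansive mappings on a uniformly convex space with Fréchet differentiable norm, and let $z_{n+1}=U_nz_n$. Then $\lim_n\langle z_n,J(q-q')\rangle$ exists for any two common fixed points $q,q'$ of the $U_n$.*

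**Lemma 2.4** (Young measures, [20]). *Every bounded sequence in $L^r(\nu)$ has a subsequence $\{a_n\}$ that generates a measurable family $(\sigma_s)$ of probability measures on $\mathbb R$, in the following sense. We have $\iint|x|^r\,d\sigma_s(x)\,d\nu(s)<\infty$. Moreover, if $\Phi(s,x)$ is measurable in $s$ and continuous in $x$, and $\Phi(\cdot,a_n)$ is bounded in $L^m(\nu)$ for some $1<m<\infty$, then $\Phi(\cdot,a_n)$ converges weakly in $L^m(\nu)$ to $s\mapsto\int\Phi(s,x)\,d\sigma_s(x)$.*

**Definition 2.5.** A pair $(Q,P)$ of nonexpansive mappings on $X_1$ and $X_2$ is *admissible* if $\Gamma$ meets the closed unit ball.

A *method with $N$ evaluations* is a deterministic rule, defined for arbitrary answers, that successively requests $N$ values of $Q$ or $P$ and then returns a point $x\in X_1$. Its choices may depend in any way on $A$ and on the previous answers. With *tolerance* $\delta$, each answer may be any vector within $\delta$ of the true value.

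The operator $A$ is *tractable* if for each $\varepsilon>0$ there are $N$, $\delta>0$ and a method with $N$ evaluations that returns a point with $R(x)\le\varepsilon$, for every admissible pair and all answers with tolerance $\delta$. It is *exactly tractable* if the same holds with $\delta=0$.

Our positive results hold for all admissible pairs. Our negative results use only resolvents of Lipschitz $m$-accretive operators, so they apply to (1.1) with $S_1=S_2=0$.

## 3. Main results

We begin with the operator that takes the place of the adjoint.

**Lemma 3.1.** *Let $A:L^p(\mu)\to L^p(\nu)$ preserve disjointness. There is a bounded linear operator $A^\sharp:L^p(\nu)\to L^p(\mu)$, with $\|A^\sharp\|\le\|A\|^{p-1}$, such that*
$$\langle A^\sharp v,jz\rangle=\langle v,jAz\rangle\qquad\text{for all }v,z.\tag{3.1}$$
*If $P$ is any mapping on $L^p(\nu)$, $\gamma>0$ and $\gamma\|A\|^p\le1$, then $W=I+\gamma A^\sharp(P-I)A$ satisfies*
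$$\|Wx-Wy\|^p\le\|x-y\|^p-\gamma\big(\|Ax-Ay\|^p-\|PAx-PAy\|^p\big).\tag{3.2}$$

**Proof.** Put $G=jAj^{-1}:L^{p'}(\mu)\to L^{p'}(\nu)$. For disjoint sets $E_i$ of finite measure, the functions $A1_{E_i}$ are disjoint. Hence $G(\sum c_i1_{E_i})=\sum c_i\,jA1_{E_i}$. So $G$ is linear on simple functions, and by continuity it is linear everywhere. Its norm is at most $\|A\|^{p-1}$. Take $A^\sharp=G^*$.

The set function $E\mapsto\|A1_E\|^p$ is additive and is bounded by $\|A\|^p\mu(E)$. It therefore has a density $\omega$ with $0\le\omega\le\|A\|^p$. For simple functions, and then for all $z,d$,
$$\langle Az,jAd\rangle=\int\omega\,z\,jd\,d\mu,\qquad \|Az\|^p=\int\omega|z|^p\,d\mu.\tag{3.3}$$
Let $z=x-y$, $v=PAx-PAy$ and $d=Wx-Wy=z-\gamma A^\sharp Az+\gamma A^\sharp v$. Since $1-\gamma\omega\ge0$, (3.1), (3.3) and Young's inequality give
$$\begin{aligned}\|d\|^p&=\int(1-\gamma\omega)\,z\,jd\,d\mu+\gamma\langle v,jAd\rangle\\
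&\le\frac1p\Big(\int(1-\gamma\omega)|z|^p\,d\mu+\gamma\|v\|^p\Big)+\frac1{p'}\Big(\int(1-\gamma\omega)|d|^p\,d\mu+\gamma\|Ad\|^p\Big)\\
&=\frac1p\big(\|z\|^p-\gamma\|Az\|^p+\gamma\|v\|^p\big)+\frac1{p'}\|d\|^p.\end{aligned}$$
This is (3.2). $\square$

**Theorem 3.2.** *Let $A:L^p(\mu)\to L^p(\nu)$ be nonzero and preserve disjointness. Let $Q$ and $P$ be nonexpansive with $\Gamma\ne\emptyset$. For $x_0,x_1\in L^p(\mu)$, define*
$$\begin{cases}u_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=u_n+\gamma A^\sharp(P-I)Au_n,\\ x_{n+1}=\alpha_ny_n+(1-\alpha_n)Qy_n,\qquad n\ge1,\end{cases}\tag{3.4}$$
*where*

1. *$\theta_n\ge0$ and $\sum\theta_n\|x_n-x_{n-1}\|<\infty$;*
2. *$\tau\le\alpha_n\le1-\tau$ for some $\tau>0$;*
3. *$0<\gamma<\|A\|^{-p}$.*

*Then $\{x_n\}$ converges weakly to a point of $\Gamma$.*

**Proof.** Choose $\gamma_0$ with $\gamma<\gamma_0\le\|A\|^{-p}$. Put $t=\gamma/\gamma_0$ and $P_t=(1-t)I+tP$. Then $y_n=Wu_n$, where $W=I+\gamma_0A^\sharp(P_t-I)A$ is nonexpansive by (3.2). Thus $x_{n+1}=U_nu_n$, where $U_n=(\alpha_nI+(1-\alpha_n)Q)W$ is nonexpansive and fixes $\Gamma$.

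Let $q\in\Gamma$ and $e_n=\|u_n-x_n\|$. We have $\|x_{n+1}-q\|\le\|u_n-q\|\le\|x_n-q\|+e_n$. By condition (1), $\|x_n-q\|$ and $\|u_n-q\|$ converge to the same finite limit.

Use (3.2) for $P_t$. Apply Lemma 2.1 to the pairs $(Au_n-Aq,\,PAu_n-Aq)$ and $(y_n-q,\,Qy_n-q)$. This gives
$$\|x_{n+1}-q\|^p\le\|u_n-q\|^p-c\big(\|Au_n-PAu_n\|^{\bar p}+\|y_n-Qy_n\|^{\bar p}\big)$$
with $c>0$ independent of $n$. Since $\|y_n-u_n\|\le\gamma\|A\|^{p-1}\|Au_n-PAu_n\|$, we obtain, for another $c>0$,
$$\|x_{n+1}-q\|^p\le\|u_n-q\|^p-cR(u_n)^{\bar p}.\tag{3.5}$$
Hence $R(u_n)\to0$. By Lemma 2.2, every weak cluster point of $\{x_n\}$ lies in $\Gamma$.

Let $q,q'$ be two such points. The orbit $z_{n+1}=U_nz_n$ with $z_m=x_m$ stays within $\sum_{n\ge m}e_n$ of $\{x_n\}$. Applying Lemma 2.3 and letting $m\to\infty$, we see that $\langle x_n,J(q-q')\rangle$ converges. Therefore $\langle q-q',J(q-q')\rangle=0$, that is, $q=q'$. $\square$

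**Corollary 3.3.** *Let $A:L^p(\mu)\to L^p(\nu)$ preserve disjointness, and let $M\ge\max\{1,\|A\|\}$. For every $N$ there is a method with $3N$ evaluations which, for any admissible pair and tolerance $\delta\ge0$, returns $x$ with*
$$R(x)\le C\big(N^{-1/\bar p}+N\delta\big),\qquad\|x\|\le2+N\delta,$$
*where $C$ depends only on $p$ and $M$. In particular, $A$ is tractable.*

**Proof.** In (3.4) take $x_1=0$, $\theta_n=0$, $\alpha_n=\frac12$ and $\gamma=\frac12M^{-p}$, and use $\gamma_0=M^{-p}$. The exact iterates satisfy $\|x_n\|\le2$. Summing (3.5) gives $\min_{n\le N}R(x_n)\le CN^{-1/\bar p}$.

With tolerance $\delta$, each step commits an error of at most $(\gamma\|A^\sharp\|+\frac12)\delta\le\delta$. The step is nonexpansive, so the first $N$ computed iterates lie within $N\delta$ of the exact ones. One further evaluation per step measures the residual to within $2\delta$. Return the iterate with the smallest measured residual, and use that $R$ is $2(1+M)$-Lipschitz. $\square$

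For the converse statements, put
$$\phi(v,y)=(\|v\|-\|v-y\|)_+.$$

**Lemma 3.4.** *Let $A:L^p(\mu)\to L^r(\nu)$.*

(i) *If $\{v_n\}$ is $\Delta$-null in $L^p$ and $y$ is fixed, then $\phi(v_n,y)=0$ for all large $n$.*

(ii) *In $L^p$ we have $\phi(v,y)^p\le|\langle y,jv\rangle|$, and $\phi(v,y)=0$ if $\|y\|\ge2\|v\|$.*

(iii) *Given $b\in L^r(\nu)$ and a method with $N$ evaluations, there are sets $F_1\subset L^p(\mu)$ and $F_2\subset L^r(\nu)$, each with at most $N+1$ elements, with the following property. Suppose that $\|w\|\le1$ and*
$$\phi(w,y)\le\delta\quad(y\in F_1),\qquad\phi(Aw-b,y)\le\delta\quad(y\in F_2).\tag{3.6}$$
*Then, for some admissible pair of resolvents and some answers with tolerance $\delta$, the method returns $x$ with*
$$R(x)\ge\frac{\|b\|}{2(1+\|A\|)}-2\delta.$$

**Proof.** (i) If $\|v_n-y\|<\|v_n\|$, then $y\ne0$. Convexity and Lemma 2.1 give
$$\|v_n\|^p-\tfrac p2\langle y,jv_n\rangle\le\|v_n-\tfrac12y\|^p\le\|v_n\|^p-c\|y\|^{\bar p}.$$
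This is impossible for large $n$.

(ii) From $\langle v-y,jv\rangle\le\|v-y\|\,\|v\|^{p-1}$ we get $\|v\|^{p-1}\phi(v,y)\le|\langle y,jv\rangle|$, and $\phi(v,y)\le\|v\|$. The last assertion is the triangle inequality.

(iii) For points $c,w$ of a Banach space, let
$$V_{c,w}\,x=c+\big(\|w-c\|-\|x-w\|\big)_+\frac{w-c}{\|w-c\|},$$
with $V_{c,c}\equiv c$. This mapping is nonexpansive and fixes $w$. So $I-V_{c,w}$ is Lipschitz and $m$-accretive, and its resolvent $G_{c,w}=(2I-V_{c,w})^{-1}$ fixes $w$.

Put $G_cx=(x+c)/2$. The point $z=G_{c,w}x$ satisfies $2(z-G_cx)=V_{c,w}z-c$. Hence
$$2\|z-G_cx\|\le\|z-G_cx\|+\|V_{c,w}G_cx-c\|,$$
that is,
$$\|G_{c,w}x-G_cx\|\le\phi\big(w-c,\tfrac12(x-c)\big).\tag{3.7}$$

Run the method with the answers given by $G_0$ on $L^p(\mu)$ and $G_b$ on $L^r(\nu)$, and let $x$ be its output. Let $F_1$ consist of $x/2$ and the points $u/2$, where $u$ is a request in $L^p(\mu)$. Let $F_2$ consist of $(Ax-b)/2$ and the points $(u-b)/2$, where $u$ is a request in $L^r(\nu)$.

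The pair $(Q,P)=(G_{0,w},G_{b,Aw})$ is admissible, since $w\in\Gamma$. By (3.6) and (3.7), the answers just given are within $\delta$ of its true values. Likewise,
$$R(x)\ge\tfrac12\big(\|x\|+\|Ax-b\|\big)-2\delta.$$
It remains to note that $\|b\|\le\|A\|\,\|x\|+\|Ax-b\|$. $\square$

The next lemma is what forces disjointness.

**Lemma 3.5.** *Let $\xi,\eta$ be independent real random variables with finite $r$-th moments. If $\mathbb E\,j_r(t\xi+\eta)=0$ for all $t\in\mathbb R$, then $\mathbb E\xi=0$ or $\mathbb E\eta=0$.*

**Proof.** Suppose that $\mathbb E\eta\ne0$. If $r\ge2$, differentiation at $t=0$ gives $(r-1)\,\mathbb E\xi\;\mathbb E|\eta|^{r-2}=0$, so $\mathbb E\xi=0$.

Let $r<2$. By homogeneity and continuity, $\mathbb E\,j_r(\xi+t\eta)=0$ for all $t$. Hence $\mathbb EH(\xi,t\eta)=0$, where
$$H(x,y)=j_r(x)-\tfrac12\big(j_r(x+y)+j_r(x-y)\big).$$
For $t>0$ we have $0<H(1,t)\le1$. The lower bound follows from the strict concavity of $u^{r-1}$ when $t\le1$, and from $(t+1)^{r-1}-(t-1)^{r-1}\le2^{r-1}<2$ when $t>1$. Also $H(1,t)=O(t^2)$ as $t\to0$. Therefore
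$$c(z)=\int_0^\infty H(1,t)\,t^{-1-z}\,dt\in(0,\infty)\qquad(0<z<r-1).$$
By homogeneity,
$$\int_0^\infty H(x,ty)\,t^{-1-z}\,dt=c(z)\operatorname{sgn}(x)\,|x|^{r-1-z}|y|^z.$$
The integrand has constant sign, so the same formula justifies Fubini's theorem. By independence,
$$\mathbb E\big[\operatorname{sgn}(\xi)|\xi|^{r-1-z}\big]\;\mathbb E|\eta|^z=0.$$
Thus $\Psi(\zeta)=\mathbb E[\operatorname{sgn}(\xi)|\xi|^\zeta]$ vanishes on $(0,r-1)$. It is analytic in the strip $0<\operatorname{Re}\zeta<r$, so $\mathbb E\xi=\Psi(1)=0$. $\square$

**Theorem 3.6.** *Let $\mu$ be nonatomic, $p\ne2$, and let $A:L^p(\mu)\to L^r(\nu)$ be a nonzero bounded linear operator. The following are equivalent:*

(a) *$A$ is tractable;*

(b) *$A$ is exactly tractable;*

(c) *$A$ is $\Delta$-continuous;*

(d) *$r=p$ and $A$ preserves disjointness.*

**Proof.** Corollary 3.3 gives (d)⇒(a), and (a)⇒(b) is trivial.

(b)⇒(c). Suppose that (c) fails. Then there is a $\Delta$-null sequence $\{w_n\}$ in the unit ball such that no subsequence of $\{Aw_n\}$ is $\Delta$-null. We may assume that $\{Aw_n\}$ generates a Young measure $(\sigma_s)$.

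Let $b(s)$ be the unique root of $t\mapsto\int j_r(x-t)\,d\sigma_s(x)$. It is measurable in $s$. It minimizes $\int|x-t|^r\,d\sigma_s$, so $|b(s)|^r\le2^r\int|x|^r\,d\sigma_s$ and $b\in L^r(\nu)$. By Lemma 2.4, $\{Aw_n-b\}$ is $\Delta$-null. In particular, $b\ne0$.

Take any method, with any number of evaluations. By Lemma 3.4(i), applied in both spaces, (3.6) holds with $w=w_n$ and $\delta=0$ for all large $n$. So the method cannot guarantee a residual below $\|b\|/(2+2\|A\|)$, and (b) fails.

(c)⇒(d). Put $\vartheta=(1+2^{p-1})^{-1}$. Choose sets $E_n$ that are independent and have probability $\vartheta$ with respect to a probability measure equivalent to $\mu$. The functions $1_{E_n}-\vartheta$ are uniformly bounded and orthogonal, so $1_{E_n}\to\vartheta$ weak* in $L^\infty(\mu)$. For $\chi_n=2\cdot1_{E_n}-1_{E_n^c}$ we get
$$j_p\chi_n\to0,\qquad\chi_n\to m:=3\vartheta-1\qquad\text{weak*}.$$
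Here $m\ne0$ because $p\ne2$.

Let $f,g\in L^p(\mu)$ be disjoint. Put $a_n=A(f\chi_n)$ and $b_n=A(g\chi_n)$. Then $a_n\rightharpoonup mAf$ and $b_n\rightharpoonup mAg$. Passing to a subsequence, we may assume that they generate Young measures $(\sigma_s)$ and $(\tau_s)$. Their means are $m(Af)(s)$ and $m(Ag)(s)$.

Fix $t\in\mathbb R$. Since $f$ and $g$ are disjoint,
$$j_p(tf\chi_n+g\chi_l)=j_p(tf)\,j_p\chi_n+j_p(g)\,j_p\chi_l.$$
This tends weakly to $0$ along any sequence of pairs with $n,l\to\infty$. By (c), for each $h\in L^r(\nu)$ the double limit
$$\lim_{n,l\to\infty}\langle h,j_r(ta_n+b_l)\rangle$$
exists and equals $0$.

We compute it as an iterated limit. First let $l\to\infty$, using Lemma 2.4 with $\Phi(s,y)=j_r(ta_n(s)+y)$. Then let $n\to\infty$, using $\Phi(s,x)=\int j_r(tx+y)\,d\tau_s(y)$. In both cases the relevant sequence is bounded in $L^{r'}(\nu)$. As $h$ is arbitrary,
$$\iint j_r(tx+y)\,d\sigma_s(x)\,d\tau_s(y)=0\qquad\text{for a.e. }s.$$
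Outside one null set this holds for all rational $t$, and hence for all real $t$. Lemma 3.5 now gives $(Af)(s)(Ag)(s)=0$ almost everywhere. Thus $A$ preserves disjointness.

Finally, take $f$ with $Af\ne0$. The functions $A(f1_{E_n})$ and $A(f1_{E_n^c})$ are disjoint and have sum $Af$. So they equal $1_{B_n}Af$ and $1_{B_n^c}Af$ for some sets $B_n$. Moreover,
$$\int_{B_n}|Af|^r\,d\nu=\langle A(f1_{E_n}),j_rAf\rangle\to\vartheta\|Af\|^r.$$
Consequently,
$$\langle Af,j_rA(f\chi_n)\rangle=2^{r-1}\!\int_{B_n}|Af|^r\,d\nu-\int_{B_n^c}|Af|^r\,d\nu\ \longrightarrow\ \vartheta\,(2^{r-1}-2^{p-1})\|Af\|^r.$$
By (c) the limit is $0$, so $r=p$. $\square$

On $\ell_p$ the $\Delta$-null sequences are the weakly null ones. Every bounded operator is therefore $\Delta$-continuous, and a finer invariant is needed. For $A=(a_{ik}):\ell_p\to\ell_p$, put
$$d_n(A)=\sup\big\|\,|Af|\wedge|Ag|\,\big\|,$$
where $f,g$ range over disjoint, finitely supported vectors in the unit ball with supports in $[n,\infty)$. Let $\Pi_m$ be the projection onto the first $m$ coordinates.

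**Lemma 3.7.** *Let $2<p<\infty$. If $d_n(A)\to0$, then $A=D+K$, where $D$ preserves disjointness and $K$ is compact.*

**Proof.** Write $d_n=d_n(A)$ and $c_{ik}=|a_{ik}|^p$. Throughout, $x$ is finitely supported in $[n,\infty)$ and $\|x\|\le1$.

*Step 1: an estimate for the rows.* Let $\rho_i$ be the Euclidean norm of $(a_{ik}x_k)_k$ after one entry of largest modulus has been deleted. We claim that
$$\Big(\sum_i\rho_i^p\Big)^{1/p}\le34\,d_n.\tag{3.8}$$
Give the coordinates of $x$ independent random signs. Split the resulting vector as $f+g$ according to an independent, uniformly random subset $E$ of the support.

Fix $i$ with $v=(a_{ik}x_k)_k\ne0$, and let $|\cdot|_2$ be the Euclidean norm. Given $E$, the variables $(Af)_i$ and $(Ag)_i$ are independent Rademacher sums. By the Paley–Zygmund inequality, the square of each is at least half its variance with probability at least $1/12$. Hence
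$$\mathbb E\big[(|Af|\wedge|Ag|)_i^2\,\big|\,E\big]\ge\frac{\min\{|v_E|_2^2,|v_{E^c}|_2^2\}}{288}\ge\frac{|v_E|_2^2\,|v_{E^c}|_2^2}{288\,|v|_2^2}.$$
Also,
$$\mathbb E\,|v_E|_2^2|v_{E^c}|_2^2=\tfrac14\sum_{k\ne l}v_k^2v_l^2\ge\tfrac14|v|_2^2\rho_i^2.$$
So $\mathbb E(|Af|\wedge|Ag|)_i^2\ge\rho_i^2/1152$. Jensen's inequality and summation over $i$ prove (3.8).

*Step 2: assigning rows to columns.* Put $\eta_n=(34d_n)^p$. Since $p>2$, (3.8) with $t_k=|x_k|^p$ gives
$$\sum_i\Big(\sum_kc_{ik}t_k-\max_kc_{ik}t_k\Big)\le\eta_n\tag{3.9}$$
for every finitely supported probability vector $t$ on $[n,\infty)$.

Let $Z$ be the set of arrays $z_{ik}\ge0$ with $\sum_kz_{ik}\le1$ for all $i$. It is convex and compact in the product topology. The affine functions $L_k(z)=\sum_i(1-z_{ik})c_{ik}$ are continuous on $Z$, because $\sum_ic_{ik}\le\|A\|^p$.

By (3.9), for each $t$ there is $z\in Z$ with $\sum_kt_kL_k(z)\le\eta_n$: in each row put mass one on a maximizing column. By separation in finite dimensions, any finitely many of the inequalities $L_k\le\eta_n$, $k\ge n$, have a common solution in $Z$. By compactness, some $z\in Z$ satisfies all of them.

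Set $\kappa_n(i)=k$ if $z_{ik}>\frac12$, and set $\kappa_n(i)=1$ if there is no such $k$. Then
$$\sum_{i:\,\kappa_n(i)\ne k}c_{ik}\le2\eta_n\qquad(k\ge n).$$

*Step 3: a single assignment.* Choose $n_l$ with $2\eta_{n_l}\le2^{-l}$. Choose $m_1<m_2<\cdots$ such that $\sum_{i\ge m_l}c_{ik}\le2^{-l}$ for all $k<n_l$. Put $\kappa(i)=\kappa_{n_l}(i)$ for $m_l\le i<m_{l+1}$, and $\kappa(i)=1$ for $i<m_1$. Let
$$\beta_k=\sum_{i:\,\kappa(i)\ne k}c_{ik}.$$
For every $k$, the rows in $[m_l,m_{l+1})$ contribute at most $2^{-l}$ to $\beta_k$. For each fixed $i$ we have $c_{ik}\to0$ as $k\to\infty$. Hence $\beta_k\to0$.

Define $(Dy)_i=a_{i\kappa(i)}y_{\kappa(i)}$. Then $D$ preserves disjointness, and $\|Dy\|^p\le\sum_k|y_k|^p\sum_ic_{ik}\le\|A\|^p\|y\|^p$. Put $K=A-D$.

*Step 4: compactness of $K$.* Let $\tilde\rho_i$ be the Euclidean norm of $(a_{ik}x_k)_{k\ne\kappa(i)}$. Then $\tilde\rho_i\le\rho_i+\max_{k\ne\kappa(i)}|a_{ik}x_k|$, so
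$$\Big(\sum_i\tilde\rho_i^{\,p}\Big)^{1/p}\le34\,d_n+\sup_{k\ge n}\beta_k^{1/p}=:d_n',\qquad d_n'\to0.$$
Colour the coordinates independently and uniformly with three colours, and write $x=x^1+x^2+x^3$ accordingly. Put $\zeta^l=Kx^l-\frac13Kx$. Its $i$-th coordinate is a sum of independent centred variables bounded by $|a_{ik}x_k|$, $k\ne\kappa(i)$. Symmetrization and Khintchine's inequality give $\mathbb E\|\zeta^l\|\le C_pd_n'$.

For each $i$, two colours $l,l'$ differ from the colour of $\kappa(i)$. For these colours $(Dx^l)_i=(Dx^{l'})_i=0$, and so
$$\tfrac13|(Kx)_i|\le\big(|Ax^l|\wedge|Ax^{l'}|\big)_i+|\zeta_i^l|+|\zeta_i^{l'}|.$$
Taking norms and expectations, we get $\frac13\|Kx\|\le3d_n+3C_pd_n'$. Thus $\|K(I-\Pi_{n-1})\|\to0$, and $K$ is compact. $\square$

**Theorem 3.8.** *Let $2<p<\infty$, and let $A$ be a bounded linear operator on $\ell_p$. The following are equivalent:*

(a) *$A$ is tractable;*

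(b) *$d_n(A)\to0$;*

(c) *$A=D+K$, where $D$ is bounded and preserves disjointness, and $K$ is compact.*

**Proof.** Lemma 3.7 gives (b)⇒(c).

(a)⇒(b). The sequence $d_n(A)$ is nonincreasing. Suppose that $d_n(A)>\eta>0$ for all $n$. Choose finitely supported vectors $f_k,g_k$ in the unit ball, all mutually disjoint, with $\|\,|Af_k|\wedge|Ag_k|\,\|>\eta$.

Their images are weakly null. After passing to a subsequence, there are therefore disjoint finite sets $B_k$ such that $\bar f_k=1_{B_k}Af_k$ and $\bar g_k=1_{B_k}Ag_k$ satisfy
$$\|Af_k-\bar f_k\|+\|Ag_k-\bar g_k\|\le2^{-k}\eta.$$
Replacing $g_k$ by $-g_k$ if necessary, we may assume that $|\bar f_k|\wedge|\bar g_k|$ has norm at least $\eta/4$ on the coordinates where $\bar f_k\bar g_k>0$. For $u,v\ge0$, the function $(u+v)^{p-1}-u^{p-1}-v^{p-1}$ is nondecreasing in each variable. So it is at least $(2^{p-1}-2)(u\wedge v)^{p-1}$, and
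$$\|j\bar f_k+j\bar g_k-j(\bar f_k+\bar g_k)\|_{p'}\ge(2^{p-1}-2)(\eta/4)^{p-1}.\tag{3.10}$$

Define $b_k$ coordinatewise by
$$j(\bar f_k-b_k)+j(\bar g_k-b_k)+j(-\bar f_k-\bar g_k-b_k)=0.$$
Then $|b_k|\le|\bar f_k|+|\bar g_k|$. Since $j$ is Lipschitz on bounded sets, (3.10) gives $\|b_k\|\ge\beta$ for some $\beta>0$ independent of $k$.

Let the $h_k$ be independent, with $h_k$ uniformly distributed on $\{f_k,\,g_k,\,-f_k-g_k\}$. Put $v_k=1_{B_k}Ah_k-b_k$. Then $\mathbb E\,jh_k=0$ and $\mathbb E\,jv_k=0$. For $L\in\mathbb N$, set
$$w=\frac1{2L^{1/p}}\sum_{k\le L}h_k,\qquad b=\frac1{2L^{1/p}}\sum_{k\le L}b_k,\qquad v=\frac1{2L^{1/p}}\sum_{k\le L}v_k.$$
The vector $b$ is not random. We have $\|w\|\le1$, $\|b\|\ge\beta/2$ and $\|Aw-b-v\|\le\eta L^{-1/p}$, and $\|v\|$ is bounded independently of $L$.

Below, $C$ is independent of $L$ and $y$. By disjointness, independence and Hölder's inequality,
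$$\mathbb E\langle y,jv\rangle^2\le CL^{-2/p'}\sum_{k\le L}\|1_{B_k}y\|^2\le CL^{-1}\|y\|^2.$$
The same argument applies to $\langle y,jw\rangle$. Since $j$ is Lipschitz on bounded sets, Lemma 3.4(ii) yields
$$\mathbb E\,\phi(w,y)^p\le CL^{-1/p},\qquad\mathbb E\,\phi(Aw-b,y)^p\le CL^{-1/p}\qquad\text{for all }y\in\ell_p.$$

Now take any method with $N$ evaluations and any $\delta>0$. Choose $L$ with $2C(N+1)L^{-1/p}<\delta^p$. The sets $F_1,F_2$ of Lemma 3.4(iii) depend on $b$ but not on $w$. So some realization of $w$ satisfies (3.6), and the method can be made to return a point with
$$R(x)\ge\frac{\beta}{4(1+\|A\|)}-2\delta.$$
A method that works with one tolerance works with every smaller one. Hence $A$ is not tractable.

(c)⇒(a). The idea is to guess finitely many coordinates of a solution. Fix $\varepsilon>0$. For every $m$, the operator $D_m=(D,\Pi_m):\ell_p\to\ell_p\oplus_p\ell_p^m$ preserves disjointness and has norm at most $\|D\|+1$. By Corollary 3.3 there are $N$ and $0<\delta\le\varepsilon$, independent of $m$, such that a method for $D_m$ with $N$ evaluations and tolerance $\delta$ returns a point of norm at most $3$ and residual at most $\varepsilon$.

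Choose $m$ with $\|K(I-\Pi_m)\|\le\delta/6$. Choose a finite net of the unit ball of $\ell_p^m$ with mesh $\delta/(6\|K\|+3)$.

Let $(Q,P)$ be admissible for $A$, and let $q\in\Gamma$ with $\|q\|\le1$. Define
$$\widehat P(y,z)=\big(P(y+Kq)-Kq,\ \Pi_mq\big).$$
This mapping is nonexpansive and fixes $D_mq$, so $(Q,\widehat P)$ is admissible for $D_m$.

For each point $c$ of the net, run the method for $D_m$, answering a request at $(y,z)$ by $\big(P(y+Kc)-Kc,\ c\big)$. Evaluate $Q$ and $P$ with tolerance $\delta/3$. If $c$ is a net point nearest to $\Pi_mq$, these answers differ from $\widehat P(y,z)$ by at most
$$\tfrac\delta3+2\|Kq-Kc\|+\|c-\Pi_mq\|\le\delta.$$
The output $x$ of that run therefore satisfies $\|x\|\le3$ and
$$\|x-Qx\|\le\varepsilon,\qquad\|Dx+Kq-P(Dx+Kq)\|\le\varepsilon,\qquad\|\Pi_m(x-q)\|\le\varepsilon.$$
It follows that $\|Ax-(Dx+Kq)\|=\|K(x-q)\|\le(\|K\|+4)\varepsilon$, and so $R(x)\le(2\|K\|+10)\varepsilon$.

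Measure the residuals of the finitely many outputs and return the best. This costs at most a further $2\varepsilon$ in the residual, and the total number of evaluations does not depend on $(Q,P)$. $\square$

**Remark 3.9.** Intractability excludes a rate that is uniform over the data. It does not exclude convergence without a rate.

In Theorem 3.6 the hard pairs $(G_{0,w_n},G_{b,Aw_n})$ do not depend on the method, and each deterministic method fails on all but finitely many of them. Randomization therefore does not help there.

In Theorem 3.8 the proof of (a)⇒(b) uses a positive tolerance. We do not classify the exactly tractable operators on $\ell_p$, nor the tractable ones on $\ell_p$ for $1<p<2$.

## 4. Application and numerical example

### 4.1. Some classes of operators

*Masks, weights and changes of variable.* Let $Af=a\cdot(f\circ\varphi)$, where $a\in L^\infty$ and $\varphi$ is an invertible measure preserving transformation. Then $A$ preserves disjointness, and
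$$A^\sharp v=\big(j_p(a)\,v\big)\circ\varphi^{-1}.$$
If $A$ is a matrix with at most one nonzero entry in each row, then $A^\sharp$ is the transpose of $(j_p(a_{ik}))$. In both cases (3.4) is explicit, and it needs no Opial condition.

*Averaging operators.* Let $\mu$ be nonatomic and $p\ne2$. By (3.3), a disjointness preserving operator satisfies $\|A(\epsilon_nf)\|=\|Af\|$ for all signs $\epsilon_n$, including weak* null sequences of signs. It therefore cannot be compact unless it is zero. By Theorem 3.6, every nonzero compact operator on $L^p(\mu)$ is intractable. So is Gaussian blurring on $L^p(\mathbb R^d)$, and so is $f\mapsto f+\varepsilon\int_0^1f$ on $L^p[0,1]$ for every $\varepsilon>0$.

*Sequence spaces.* On $\ell_p$, $p>2$, Theorem 3.8 shows that tractability is unaffected by compact perturbations. A bounded Toeplitz matrix is tractable exactly when it has at most one nonzero diagonal. Indeed, two nonzero diagonals give $\inf_nd_n(A)>0$ on testing with two basis vectors. In particular, the difference operator $(x_{i+1}-x_i)_i$ is intractable.

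### 4.2. Numerical example

We compare (1.2) and (3.4) on an example that can be computed exactly. Let $X_1=\mathbb R$, $X_2=\ell_4^2$ and $Ax=(x,8x)$. This operator preserves disjointness, with $\|A\|^4=4097$ and $A^\sharp v=v_1+512v_2$.

Take $T_1=S_1=T_2=0$ and $S_2=I-C$, where
$$Cy=\frac{y_1+512y_2}{4097}\,(4,7),\qquad\|C\|^4=\frac{2657}{4097}<1.$$
The mapping $S_2$ is strongly accretive and Lipschitz, and hence inverse strongly accretive. For $0<\lambda\le1$ the mapping $P=I-\lambda S_2$ is nonexpansive. We have $Q=I$, $(P-I)Au=\lambda u\,(3,-1)$ and $\Gamma=\{0\}$.

Since $J_2(3,-1)=(27,-1)/\sqrt{82}$, the two methods reduce to
$$\text{(1.2):}\quad x_{n+1}=\Big(1+\frac{19\gamma\lambda}{\sqrt{82}}\Big)u_n,\qquad\qquad\text{(3.4):}\quad x_{n+1}=(1-509\gamma\lambda)\,u_n.$$
Let $x_0=x_1>0$. Then (1.2) diverges geometrically for every $\gamma>0$ and every choice of $\theta_n\ge0$. Method (3.4) converges to $0$ for $0<\gamma<1/4097$ under condition (1) of Theorem 3.2.

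## References

[1] F.E. Browder, Semicontractive and semiaccretive nonlinear mappings in Banach spaces, *Bull. Amer. Math. Soc.*, **74** (1968), 660–665.

[2] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, *Inverse Problems*, **18** (2002), 441–453.

[3] C.E. Chidume, Remarks on a recent paper titled: "On the split common fixed point problem for strict pseudocontractive and asymptotically nonexpansive mappings in Banach spaces", *J. Inequal. Appl.*, **2021** (2021), Article 47.

[4] R. Cominetti, J.A. Soto, J. Vaisman, On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis, *Israel J. Math.*, **199** (2014), 757–772.

[5] O. Hanner, On the uniform convexity of $L^p$ and $l^p$, *Ark. Mat.*, **3** (1956), 239–244.

[6] C.-H. Kan, Ergodic properties of Lamperti operators, *Canad. J. Math.*, **30** (1978), 1206–1214.

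[7] J. Lamperti, On the isometries of certain function-spaces, *Pacific J. Math.*, **8** (1958), 459–466.

[8] T.-C. Lim, Remarks on some fixed point theorems, *Proc. Amer. Math. Soc.*, **60** (1976), 179–182.

[9] G. López, V. Martín-Márquez, F. Wang, H.-K. Xu, Forward-backward splitting methods for accretive operators in Banach spaces, *Abstr. Appl. Anal.*, **2012** (2012), Article ID 109236.

[10] A. Moudafi, Split monotone variational inclusions, *J. Optim. Theory Appl.*, **150** (2011), 275–283.

[11] K. Nakajo, On strong convergence for the split common null point problem in two Banach spaces, *J. Convex Anal.*, **32** (2025), 1023–1044.

[12] A.S. Nemirovski, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[13] T. Oikhberg, P. Tradacete, Almost disjointness preservers, *Canad. J. Math.*, **69** (2017), 650–686.

[14] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.*, **73** (1967), 591–597.

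[15] O.K. Oyewole, C. Izuchukwu, C.C. Okeke, O.T. Mewomo, Inertial approximation method for split variational inclusion problem in Banach spaces, *Int. J. Nonlinear Anal. Appl.*, **11** (2020).

[16] S. Reich, Weak convergence theorems for nonexpansive mappings in Banach spaces, *J. Math. Anal. Appl.*, **67** (1979), 274–276.

[17] S. Solimini, C. Tintarev, Concentration analysis in Banach spaces, *Commun. Contemp. Math.*, **18** (2016), 1550038.

[18] W. Takahashi, The split common null point problem in Banach spaces, *Arch. Math.*, **104** (2015), 357–365.

[19] J. Tang, S.-S. Chang, L. Wang, X. Wang, On the split common fixed point problem for strict pseudocontractive and asymptotically nonexpansive mappings in Banach spaces, *J. Inequal. Appl.*, **2015** (2015), Article 305.

[20] M. Valadier, Young measures, in: *Methods of Nonconvex Analysis*, Lecture Notes in Math. 1446, Springer, 1990, 152–188.
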